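# STRONG CONVERGENCE FOR THE SPLIT VARIATIONAL INEQUALITY AND FIXED POINT PROBLEM WITHOUT A MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a cutting method for the split variational inequality and fixed point problem in separable real Hilbert spaces. The cost operators are continuous, the fixed point mapping $S$ is quasinonexpansive with $I-S$ closed at zero, and the problem has a solution, but it need not have a Minty solution. If the operators are of type (M), in particular if they are sequentially weakly continuous, the iterates converge strongly to a solution whenever one parameter, a modulus of continuity, is large enough. Neither monotonicity nor Lipschitz continuity is needed. One explicit modulus serves all problems having a common local Minty solution, or a solution with Hölder and Gårding estimates, and all finite-dimensional locally Hölder problems. For quasimonotone operators with known moduli of weak continuity, variants of the method approach the minimum-norm solutions and, if the solution set is convex, the viscosity solution. Some prior information is necessary: no deterministic or randomized method using only operator values converges on all solvable problems in $\ell_2$ with quasimonotone, Lipschitz, sequentially weakly continuous operators. The method stores its cuts, and no rate is claimed.

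*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25, 65K15.

*Keywords:* Split variational inequality, quasimonotone operator, operator of type (M), Minty solution, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem (VIP) is:

$$\text{find } x\in C \text{ with } \langle Ax,y-x\rangle\ge 0\quad \forall y\in C. \tag{1.1}$$

Its solution set is written $VI(A,C)$. A *Minty solution* is a point $x\in C$ with

$$\langle Ay,y-x\rangle\ge 0\quad\forall y\in C. \tag{1.2}$$

For continuous $A$, (1.2) implies (1.1). The converse holds for pseudomonotone operators but fails for quasimonotone ones. The distinction matters for methods descending from Korpelevich's iteration [10],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n), \tag{1.3}$$

because their analysis applies (1.2) at $y=y_n$.

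Liu and Yang [11] obtained weak convergence for quasimonotone operators, assuming a Minty solution and restricting the zeros of $A$. The recent papers [14, 18, 21] also work with a Minty solution. Ye and He [22] removed monotonicity in $\mathbb R^d$ by keeping all separating half-spaces; see also Burachik and Díaz Millán [3]. Deng, Hu and Fang [5] proved strong convergence of such a method in Hilbert spaces. These three papers are the closest to ours in technique, and each assumes a Minty solution.

The split VIP is due to Censor, Gibali and Reich [4]. With a fixed point constraint, it asks for a point of

$$\Omega=\{x\in VI(B,C)\cap F(S):\ Tx\in VI(A,Q)\}. \tag{1.4}$$

Here $B,S$ act on $H_1\supset C$, $A$ acts on $H_2\supset Q$, $T:H_1\to H_2$ is bounded and linear, and $F(S)$ is the fixed point set of $S$. Strongly convergent methods for the pseudomonotone split VIP appear in [12] and, without Lipschitz continuity, in [13].

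Peter, Mebawondu, Ugwunnadi, Pillay and Narain [15, Theorem 4.4] consider quasimonotone, Lipschitz, sequentially weakly continuous $A,B$ and assume only $\Omega\neq\emptyset$. They state that an inertial viscosity method converges strongly to $p=P_\Omega f(p)$, where $f$ is a contraction. Their proof also uses demiclosedness of $I-S$.

**Remark 1.1.** These results leave the following gaps.

1. The theorems just cited, other than that of [15], need a Minty solution. Problem (1.4) can be solvable without a common Minty solution, even when each inequality has one of its own (Example 5.2).
2. The step following (4.2) in [15] treats an arbitrary solution as a Minty solution. Example 5.1 shows that the theorem of [15] fails as stated.
3. Under the hypotheses of [15], $\Omega$ need not be convex, so it cannot in general be described by intersecting half-spaces.

Our aim is to solve (1.4) without a Minty solution. We work in separable spaces, with continuous $A,B$, quasinonexpansive $S$ such that $I-S$ is closed at zero, and $\Omega\ne\emptyset$. The method has a modulus $\sigma$ among its parameters. We prove the following.

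1. If $A,B$ are of type (M), the method converges strongly to a point of $\Omega$ for every $\sigma$ above a problem-dependent threshold. Compared with [15], quasimonotonicity and Lipschitz continuity are removed, and weak continuity and demiclosedness are weakened.
2. A single explicit $\sigma$ works if, at some solution, each inequality satisfies either a local Minty condition or Hölder and Gårding estimates. In finite dimensions it works for all locally Hölder operators.
3. If $A,B$ are quasimonotone and sequentially weakly continuous, any common modulus of weak continuity works, whatever $C,Q,S,T$ may be. Given its constants and a bound for $\|T\|$, variants of the method recover the minimum-norm solutions and, for convex $\Omega$, the point $p=P_\Omega f(p)$.
4. The dependence of $\sigma$ on the operators in items 1 and 3 cannot be avoided. No method using only operator values converges on every problem satisfying the hypotheses of [15].

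Several ingredients are borrowed. Nested outer approximations come from [20, 22], and the line search modifies that of [8, 19]. Excluding a neighbourhood whose size depends on a function value is classical in global optimization [17]. Our restarts follow Gold's identification by enumeration [6], and Lemma 4.2 was suggested by the low basis theorem of Jockusch and Soare [9]. The new device is to apply the Minty cut only inside a weak neighbourhood whose size is set by a suitable residual. We combine it with a rule that forces norm convergence on the resulting nonconvex sets.

Section 2 contains the tools and Section 3 the algorithm. The convergence and impossibility theorems are proved in Section 4. Section 5 gives examples and Section 6 concludes.

## 2. Preliminaries

In this section $H$ is separable. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\mathbb B(x,r)$ for a closed ball. "Weakly closed" means sequentially weakly closed. The set of points of $G$ nearest to $u$ is $P_G(u)$. It is nonempty if $G$ is nonempty and weakly closed. For nonempty closed convex $C$, the map $P_C$ is single-valued and nonexpansive, and

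$$\langle x-P_Cx,\ y-P_Cx\rangle\le0\qquad(x\in H,\ y\in C). \tag{2.1}$$

Consequently, for $y\in C$ and $r=y-P_C(y-Ay)$,

$$\langle Ay,r\rangle\ge\|r\|^2,\qquad r=0\iff y\in VI(A,C). \tag{2.2}$$

**Definition 2.1.** Let $A,S:H\to H$.

(a) $A$ is *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$, for all $x,y\in H$.

(b) $A$ is *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.

(c) $A$ is of *type (M)* [2] if $x_n\rightharpoonup x$, $Ax_n\rightharpoonup b$ and $\limsup\langle Ax_n,x_n\rangle\le\langle b,x\rangle$ together imply $Ax=b$.

(d) $S$ is *quasinonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(S)$.

(e) $I-S$ is *closed at zero* if $x_n\to x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Remark 2.2.** Clearly (b) implies (c). Continuous monotone operators and operators that are pseudomonotone in the sense of Brezis are also of type (M) [16, Section II.2]. Property (e) holds if $S$ is continuous or $I-S$ is demiclosed at zero.

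**Lemma 2.3.** *Let $G_1\supset G_2\supset\cdots$ be nonempty, bounded and weakly closed, let $G=\bigcap G_n$, and let $w_n\in P_{G_n}(u)$. Then $G\neq\emptyset$, and every subsequence of $\{w_n\}$ has a further subsequence converging strongly to a point of $P_G(u)$.*

*Proof.* Pass to a further subsequence with $w_n\rightharpoonup w$. Then $w\in G$, and
$$\|w-u\|\le\liminf\|w_n-u\|\le\limsup\|w_n-u\|\le\operatorname{dist}(u,G)\le\|w-u\|.$$
Thus $w\in P_G(u)$ and $\|w_n-u\|\to\|w-u\|$, which gives $w_n\to w$. □

Fix an orthonormal basis $\{e_k\}$ of $H$ and put

$$|h|_w=\sup_k\frac{|\langle h,e_k\rangle|}{k}. \tag{2.3}$$

This is a norm, the supremum is attained, and $|h|_w\le\|h\|$. A bounded sequence converges weakly exactly when it converges in $|\cdot|_w$. In particular, closed balls of $H$ are $|\cdot|_w$-compact.

A *modulus* is a continuous nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$. Our default choice is

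$$\sigma_*(s)=\frac1{\log(e+1/s)},\qquad \sigma_*(0)=0.$$

For every $\theta>0$, the ratio $s^\theta/\sigma_*(s)$ is bounded on bounded subsets of $(0,\infty)$. If $\omega:[0,\infty)\to[0,\infty)$ is bounded and nondecreasing and $\omega(s)\to0$ as $s\downarrow0$, then $\omega$ is majorized by the bounded modulus

$$s\mapsto\int_1^2\omega(st)\,dt. \tag{2.4}$$

We call a modulus $\sigma$ a *weak modulus of $A$* if for every $R>0$ there is $c(R)>0$ with

$$|Ax-Ay|_w\le c(R)\,\sigma(|x-y|_w)\qquad(\|x\|,\|y\|\le R). \tag{2.5}$$

**Lemma 2.4.** *Every sequentially weakly continuous operator has a weak modulus.*

*Proof.* For $R\in\mathbb N$, the operator $A$ is continuous from the compact metric space $(\mathbb B(0,R),|\cdot|_w)$ into $(H,|\cdot|_w)$. It is therefore bounded and uniformly continuous for these metrics. By (2.4), there is a bounded modulus $\sigma_R$ with $|Ax-Ay|_w\le\sigma_R(|x-y|_w)$ on that ball. Take $\sigma=\sum_R2^{-R}\sigma_R/(1+\sup\sigma_R)$. □

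From now on $A$ is continuous. Fix a dense sequence $\{v_k\}$ in $C$, for instance the projections of a dense sequence of $H$. For $z\in C$ define

$$\gamma(z)=\sup_k\frac{\max\{0,\langle Az,z-v_k\rangle\}}{k(1+\|v_k\|)},\qquad \rho(z)=\min\{\gamma(z),\,|Az|_w\}. \tag{2.6}$$

**Lemma 2.5.** *The residual $\rho$ is continuous on $C$ and vanishes exactly on $VI(A,C)$. If $q\in VI(A,C)$, $z\in C$ and $\langle Az,z-q\rangle<0$, then*

$$\rho(z)\le\sup_k\frac{|\langle Az-Aq,q-v_k\rangle|}{k(1+\|v_k\|)}\le(1+\|q\|)\|Az-Aq\|. \tag{2.7}$$

*Proof.* The $k$th term defining $\gamma(z)$ is at most $\|Az\|(1+\|z\|)/k$, and
$$|\gamma(z)-\gamma(z')|\le|\langle Az,z\rangle-\langle Az',z'\rangle|+\|Az-Az'\|.$$
So $\gamma$ and $\rho$ are finite and continuous. By density, $\gamma(z)=0$ exactly when $z\in VI(A,C)$. Zeros of $A$ in $C$ are also solutions, which proves the first assertion. Finally, (2.7) follows from
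$$\langle Az,z-v_k\rangle=\langle Az,z-q\rangle+\langle Az-Aq,q-v_k\rangle+\langle Aq,q-v_k\rangle,$$
since the first and third terms on the right are nonpositive. □

**Definition 2.6.** Let $q\in VI(A,C)$.

(a) $q$ is *$\sigma$-regular* if there are $\eta,L>0$ such that every $z\in C\cap\mathbb B(q,\eta)$ satisfies

$$\langle Az,z-q\rangle\ge0\qquad\text{or}\qquad\rho(z)\le L\,\sigma(|z-q|_w). \tag{2.8}$$

(b) $q$ is a *local Minty solution* [1] if $\langle Az,z-q\rangle\ge0$ for all $z\in C$ near $q$.

(c) $q$ is a *Gårding solution* if there are $c,\theta,\mu>0$ and a compact linear operator $J$ from $H$ into a Hilbert space such that, for all $z\in C$ near $q$,

$$\|Az-Aq\|\le c\|z-q\|^\theta, \tag{2.9}$$

$$\langle Az,z-q\rangle\ge\mu\|z-q\|^2-\|J(z-q)\|^2. \tag{2.10}$$

There is no restriction on the size of $J$.

**Lemma 2.7.** *Let $A$ be continuous and $q\in VI(A,C)$.*

(a) *If $q$ is a local Minty solution, it is $\sigma$-regular for every $\sigma$.*

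(b) *If $q$ is a Gårding solution, or if $\dim H<\infty$ and (2.9) holds near $q$, then $q$ is $\sigma_*$-regular.*

(c) *If $A$ is of type (M), there is a modulus $\sigma_q$ such that $q$ is $\sigma$-regular for every $\sigma\ge\sigma_q$.*

(d) *If $A$ is quasimonotone and satisfies (2.5), then (2.8) holds with $L=c(R)$ whenever $z\in C$ and $\|z\|,\|q\|\le R$. In particular, $q$ is $\sigma$-regular.*

*Proof.* Part (a) is immediate.

(b) Let $z\in C$ be near $q$ with $\langle Az,z-q\rangle<0$, and put $h=z-q$. We claim that $\|h\|\le c_1|h|_w$ with $c_1$ independent of $z$. In finite dimensions this is the equivalence of norms. Otherwise, let $\Pi_m$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_m\}$. Since $J$ is compact, we can fix $m$ with $\|J(I-\Pi_m)\|\le\sqrt\mu/2$. By (2.10),
$$\sqrt\mu\,\|h\|\le\|Jh\|\le\tfrac12\sqrt\mu\,\|h\|+\|J\|\,\|\Pi_mh\|.$$
As $\|\Pi_mh\|$ is at most a constant times $|h|_w$, the claim follows. Now (2.7) and (2.9) give
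$$\rho(z)\le(1+\|q\|)\,c\,c_1^\theta\,|h|_w^\theta\le L\sigma_*(|h|_w)$$
for a suitable $L$.

(c) Choose $\eta>0$ so that $A$ is bounded on $\mathbb B(q,\eta)$. With $\sup\emptyset=0$, put
$$N=\{z\in C\cap\mathbb B(q,\eta):\langle Az,z-q\rangle<0\},\qquad \omega(s)=\sup\{\rho(z):z\in N,\ |z-q|_w\le s\}.$$
The function $\omega$ is bounded and nondecreasing. Suppose it does not tend to $0$ as $s\downarrow0$. Then there are $\varepsilon>0$ and $z_n\in N$ with $z_n\rightharpoonup q$ and $\rho(z_n)\ge\varepsilon$. We may assume $Az_n\rightharpoonup b$. Since
$$\limsup\langle Az_n,z_n\rangle\le\lim\langle Az_n,q\rangle=\langle b,q\rangle,$$
type (M) gives $b=Aq$. For $z=z_n$, each term of the supremum in (2.7) therefore tends to zero, and the $k$th term is $O(1/k)$ uniformly in $n$. Hence $\rho(z_n)\to0$, a contradiction. Let $\sigma_q$ be the majorant (2.4) of $\omega$.

(d) We use a familiar dichotomy for quasimonotone operators (compare [7]). If $Aq=0$, then
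$$\rho(z)\le|Az-Aq|_w\le c(R)\sigma(|z-q|_w).$$
If $Aq\ne0$, then $\langle Aq,z+tAq-q\rangle>0$ for $t>0$. Hence $\langle A(z+tAq),z+tAq-q\rangle\ge0$, and letting $t\downarrow0$ gives $\langle Az,z-q\rangle\ge0$. □

## 3. Proposed algorithm

Write
$$(A_1,C_1,T_1)=(B,C,I),\qquad(A_2,C_2,T_2)=(A,Q,T).$$
Let $\rho_i$ be the residual (2.6) of $(A_i,C_i)$. The symbol $|\cdot|_w$ denotes the norm (2.3) in either space.

**Assumption 3.1.**

**Condition A:**

1. $H_1,H_2$ are separable real Hilbert spaces, and $C\subset H_1$, $Q\subset H_2$ are nonempty, closed and convex.
2. $B:H_1\to H_1$ and $A:H_2\to H_2$ are continuous, and $T:H_1\to H_2$ is bounded and linear.
3. $S:H_1\to H_1$ is quasinonexpansive and $I-S$ is closed at zero.
4. The set $\Omega$ in (1.4) is nonempty.

**Condition B:**

1. $\sigma$ is a modulus, $u\in H_1$, and $\{\delta_k\}$ is a positive sequence tending to zero. For $j\ge1$, $U_j\subset H_1$ is a closed ball of radius $R_j>0$, and $L_j\ge0$.
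2. $L_j\to\infty$. For every $x\in H_1$ and $\varepsilon>0$, infinitely many $j$ satisfy $x\in U_j$ and $R_j\le\varepsilon$.

For example, take $L_j=j-1$ and let $\{U_j\}$ list the balls with rational radii and centres in a countable dense set. This choice uses no information about the problem.

**Algorithm 3.2.**

**Initialization:** Start at stage $j=1$, with $D_1=U_1$ and an empty list of balls. For $n=1,2,\dots$, perform the following steps.

**Step 1:** Let $(W_1,\dots,W_l)$ be the current list. Let $k_n$ be the largest $k\in\{0,\dots,l\}$ with $D_n\cap W_1\cap\dots\cap W_k\ne\emptyset$. Choose

$$x_n\in P_{D_n\cap W_1\cap\dots\cap W_{k_n}}(u), \tag{3.1}$$

and replace the list by $(W_1,\dots,W_{k_n},\mathbb B(x_n,\delta_{k_n+1}))$.

**Step 2:** For $i=1,2$, compute
$$y_n^i=P_{C_i}T_ix_n,\qquad r_n^i=y_n^i-P_{C_i}(y_n^i-A_iy_n^i).$$
With $y=y_n^i$ and $r=r_n^i$, let $z_n^i$ be the first of the points $z=y-2^{-m}r$, $m=0,1,\dots$, that satisfies

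$$\|z-y\|\le R_j,\qquad\langle A_iz,r\rangle\ge\tfrac12\|r\|^2,\qquad\rho_i(z)\ge\tfrac12\rho_i(y)+L_j\sigma(|z-y|_w). \tag{3.2}$$

**Step 3:** Form the subsets of $H_1$

$$E_n^0=\{x:\ \|Sx_n-x\|\le\|x_n-x\|,\ \ \langle T_ix_n-y_n^i,T_ix-y_n^i\rangle\le0\ \ (i=1,2)\}, \tag{3.3}$$

$$E_n^i=\{x:\ \langle A_iz_n^i,z_n^i-T_ix\rangle\ge0\ \text{ or }\ \rho_i(z_n^i)\le L_j\sigma(|z_n^i-T_ix|_w)\},\quad i=1,2. \tag{3.4}$$

**Step 4:** If $D_n\cap E_n^0\cap E_n^1\cap E_n^2$ is nonempty, take it as $D_{n+1}$. Otherwise *restart*: increase $j$ by one, set $D_{n+1}=U_j$, and empty the list.

**Remark 3.3.**

1. One projection decides whether $z\in VI(A_i,C_i)$. If it is not, both suprema in $\rho_i(z)$ are positive and have $k$th term at most $\|A_iz\|(1+\|z\|)/k$. So finitely many terms determine $\rho_i(z)$.
2. Unless it is always true or always false, the second condition in (3.4) reads $|z_n^i-T_ix|_w\ge s$ for some $s>0$. On $U_j$, only finitely many coordinates can achieve this. Thus $E_n^i$ agrees on $U_j$ with a finite union of half-spaces, and (3.1) reduces to finitely many convex projections onto intersections of balls and half-spaces. Their number may grow exponentially.
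3. Any upper bound for $\|T\|$ suffices to list those half-spaces. No bound is needed if the weights $1/k$ in (2.3) are replaced on $H_2$ by $1/(k(1+\|T^*e_k\|))$. The proofs apply equally to that norm.
4. If $L_1=0$ and $U_1$ contains a point $p\in\Omega$ such that $p$ and $Tp$ are Minty solutions, there is no restart and every subproblem is convex.

## 4. Convergence analysis

The three lemmas below use only Conditions A and B(1). Put $\kappa=\max\{1,\|T\|\}$.

**Lemma 4.1.** *Algorithm 3.2 is well defined, and every $D_n$ is nonempty, bounded and weakly closed. If iteration $n$ belongs to stage $j$ and $q\in\Omega\cap U_j$, then*

$$q\in E_n^0,\qquad\|z_n^i-T_iq\|\le3\kappa R_j\quad(i=1,2). \tag{4.1}$$

*Proof.* The trial points of Step 2 lie in $C_i$ by convexity. If $r=0$, then $\rho_i(y)=0$ and (3.2) holds for $m=0$. If $r\neq0$, then $\rho_i(y)>0$ and $\langle A_iy,r\rangle\ge\|r\|^2$, by Lemma 2.5 and (2.2). By continuity, all three inequalities in (3.2) hold strictly for large $m$.

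The set $E_n^0$ is closed and convex. The sets $E_n^1,E_n^2$ are weakly closed because $x\mapsto|z_n^i-T_ix|_w$ is sequentially weakly continuous. The assertion about $D_n$ follows by induction, and so $x_n$ exists.

Quasinonexpansiveness and (2.1) give $q\in E_n^0$. Since $x_n,q\in U_j$ and $T_iq\in C_i$,
$$\|z_n^i-T_iq\|\le\|z_n^i-y_n^i\|+\|T_ix_n-T_iq\|\le R_j+2\kappa R_j.\qquad\square$$

If there are only finitely many restarts, we denote by $n_0$ the first iteration of the final stage and put $D=\bigcap_{n\ge n_0}D_n$.

**Lemma 4.2.** *If there are only finitely many restarts, then $\{x_n\}$ converges strongly to a point of $D$.*

*Proof.* We show by induction that for every $k\ge0$ there is $N_k\ge n_0$ with $k_n\ge k$ for all $n\ge N_k$. For $k=0$, take $N_0=n_0$.

Assume $N_k$ exists. From iteration $N_k$ onward, the first $k$ balls of the list do not change. The sets
$$G_n=D_n\cap W_1\cap\dots\cap W_k\qquad(n\ge N_k)$$
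are therefore nonempty, decreasing, bounded and weakly closed. Suppose that $k_n=k$ for infinitely many $n\ge N_k$. For these indices $x_n\in P_{G_n}(u)$. By Lemma 2.3, a subsequence of these points converges strongly to some $w\in\bigcap G_n$.

Choose one such index $n$ with $\|x_n-w\|\le\delta_{k+1}$. The ball $W_{k+1}$ appended at that iteration contains $w$. At the next iteration $w\in G_{n+1}\cap W_{k+1}$, so $k_{n+1}\ge k+1$ and $W_{k+1}$ is retained. The same argument applies at every later iteration, which contradicts the supposition. Hence $N_{k+1}$ exists.

For $k\ge1$, all $x_n$ with $n\ge N_k$ lie in one ball of radius $\delta_k$. Thus $\{x_n\}$ is Cauchy. Its limit lies in $D$, since the sets $D_n$, $n\ge n_0$, are closed and decreasing. □

**Lemma 4.3.** *Suppose there are only finitely many restarts and a subsequence of $\{x_n\}$ converges strongly to $\bar x\in D$. Then $\bar x\in\Omega$. This holds whatever rule is used to choose $x_n\in D_n$.*

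*Proof.* All limits are taken along the subsequence, and $j$ is the final stage. For $n\ge n_0$ we have $\bar x\in E_n^0\cap E_n^1\cap E_n^2$. In particular,
$$\|Sx_n-\bar x\|\le\|x_n-\bar x\|\to0.$$
Hence $x_n-Sx_n\to0$, and $\bar x\in F(S)$.

Fix $i\in\{1,2\}$. By continuity,
$$y_n^i\to\bar y=P_{C_i}T_i\bar x,\qquad r_n^i\to\bar r=\bar y-P_{C_i}(\bar y-A_i\bar y).$$
Passing to the limit in (3.3) with $x=\bar x$ gives $\|T_i\bar x-\bar y\|^2\le0$. So $T_i\bar x=\bar y\in C_i$.

Suppose $\bar r\ne0$. As in Lemma 4.1, there is $\bar m$ for which the inequalities (3.2) hold strictly at $(y,r)=(\bar y,\bar r)$. By continuity they hold with the same $\bar m$ at $(y_n^i,r_n^i)$ for large $n$. The accepted exponents are therefore bounded. Along a further subsequence the step $t=2^{-m}$ is constant, and $z_n^i\to\bar z=\bar y-t\bar r$. Taking limits in (3.2), we obtain
$$\langle A_iz_n^i,z_n^i-T_i\bar x\rangle\to-t\langle A_i\bar z,\bar r\rangle\le-\tfrac t2\|\bar r\|^2<0$$
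and
$$\rho_i(z_n^i)-L_j\sigma(|z_n^i-T_i\bar x|_w)\to\rho_i(\bar z)-L_j\sigma(|\bar z-\bar y|_w)\ge\tfrac12\rho_i(\bar y)>0.$$
For large $n$, the point $\bar x$ thus violates both alternatives in (3.4), a contradiction. Hence $\bar r=0$, that is, $T_i\bar x\in VI(A_i,C_i)$. □

**Theorem 4.4.** *Let Assumption 3.1 hold. Suppose there is $p\in\Omega$ such that $p$ is $\sigma$-regular for $(B,C)$ and $Tp$ is $\sigma$-regular for $(A,Q)$. Then Algorithm 3.2 restarts only finitely often, and $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Such a point $p$ exists in each of the following cases.*

1. *$A,B$ are of type (M) and $\sigma\ge\sigma_0$, where $\sigma_0$ is a modulus depending on the problem.*
2. *$A,B$ are quasimonotone and $\sigma$ is a weak modulus of both. If $A,B$ are sequentially weakly continuous, such a modulus exists and does not depend on $C,Q,S,T$.*
3. *$\sigma=\sigma_*$ and, for some $p\in\Omega$, each of $p$ and $Tp$ is a local Minty solution or a Gårding solution of its inequality.*
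4. *$\sigma=\sigma_*$, both spaces are finite-dimensional, and $A,B$ are locally Hölder continuous.*

*Proof.* Choose $\eta,L$ for which (2.8) holds at both $p$ and $Tp$. By Condition B(2), there is $j$ with
$$p\in U_j,\qquad3\kappa R_j\le\eta,\qquad L_j\ge L.$$
Suppose the algorithm reaches stage $j$. At each iteration of this stage, (4.1) gives $p\in E_n^0$ and $\|z_n^i-T_ip\|\le\eta$. Then (2.8) gives $p\in E_n^1\cap E_n^2$. By induction $p$ remains in $D_n$, and the stage never ends. So there are at most $j-1$ restarts. Lemmas 4.2 and 4.3 now give $x_n\to\bar x\in\Omega$.

In case 1, take any $p\in\Omega$ and let $\sigma_0$ be the sum of the two moduli given by Lemma 2.7(c). Case 2 follows from Lemmas 2.7(d) and 2.4, because the sum of weak moduli of $A$ and $B$ is a weak modulus of both. Cases 3 and 4 follow from Lemma 2.7(a) and (b). □

For quasimonotone operators the cuts can be made to preserve every solution. This lets us select particular solutions.

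**Theorem 4.5.** *Let Conditions A and B(1) hold. Let $A,B$ be quasimonotone and satisfy (2.5) with the same $\sigma$ and $c(\cdot)$. In place of Condition B(2), take*
$$U_j=\mathbb B(u,j),\qquad L_j\ge c\big(\bar\kappa(\|u\|+4j)\big),\qquad\text{where }\bar\kappa\ge\kappa.$$

(i) *Algorithm 3.2 converges strongly to a point $\bar x\in\Omega$ with $\|\bar x-u\|\le\operatorname{dist}(u,\Omega)+\delta_1$.*

*For the next two assertions, replace Step 1 by the choice $x_n\in P_{D_n}(u_n)$, where $\{u_n\}$ takes each value in a countable dense subset of $H_1$ infinitely often.*

(ii) *The set $P_\Omega(u)$ is nonempty, and $\operatorname{dist}(w_n,P_\Omega(u))\to0$ for every choice of $w_n\in P_{D_n}(u)$. In particular, if $u=0$ and the minimum-norm solution is unique, then $\{w_n\}$ converges strongly to it.*

(iii) *Let $\Omega$ be convex and let $f:H_1\to H_1$ be a contraction with coefficient $\tau<1$. Starting from any $a_1\in H_1$, compute*
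$$a_{n+1}=P_{\overline{\operatorname{co}}\,D_n}f(a_n),$$
*and restart in Step 4 also when $\|a_{n+1}-u\|>j-1$. Then $\{a_n\}$ converges strongly to the unique point $p=P_\Omega f(p)$.*

*Proof.* Let $q\in\Omega\cap U_j$. During stage $j$, (4.1) shows that $T_iq$ and $z_n^i$ have norm at most $\bar\kappa(\|u\|+4j)$. By (4.1) and Lemma 2.7(d), no cut removes $q$. Thus

$$\Omega\cap U_j\subset D_n\quad\text{throughout stage }j. \tag{4.2}$$

In (i) and (ii), a stage whose ball meets $\Omega$ never ends. So there is a final stage $j$.

(i) By Lemmas 4.2 and 4.3, $x_n\to\bar x\in\Omega\cap U_j$. Since $U_j$ is centred at $u$ and meets $\Omega$, we have $\operatorname{dist}(u,\Omega\cap U_j)=\operatorname{dist}(u,\Omega)$. Each $x_n$ of the final stage lies in a ball $\mathbb B(x_m,\delta_1)$ with $n_0\le m\le n$ and $k_m=0$. By (4.2),
$$\|x_m-u\|=\operatorname{dist}(u,D_m)\le\operatorname{dist}(u,\Omega).$$
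The bound follows.

(ii) We first show that

$$D=\Omega\cap U_j. \tag{4.3}$$

Let $x\in D$ and $\varepsilon>0$. Choose $a$ in the dense set with $\|a-x\|\le\varepsilon$. By Lemma 2.3, the iterates with $u_n=a$ have a subsequence converging strongly to some $x'\in P_D(a)$. Then $\|x'-x\|\le2\varepsilon$, and $x'\in\Omega$ by Lemma 4.3. Condition A makes $\Omega$ closed, so $x\in\Omega$. Together with (4.2), this proves (4.3).

By Lemma 2.3, $D\ne\emptyset$. Hence $P_D(u)=P_\Omega(u)$, and the same lemma applied to $\{w_n\}$ proves (ii).

(iii) Suppose there are infinitely many restarts, and fix $q\in\Omega$. By (4.2), eventually $q$ survives every cut, and then
$$\|a_{n+1}-q\|\le\|f(a_n)-q\|\le\tau\|a_n-q\|+\|f(q)-q\|.$$
So $\{a_n\}$ is bounded, and neither restart rule applies for large $j$. This is a contradiction. Hence there is a final stage $j$, and (4.3) holds as before. In particular, $D$ is nonempty, closed and convex.

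Put $G_n=\overline{\operatorname{co}}\,D_n$ for $n\ge n_0$. If $x\notin D$, choose $b$ and $\beta$ with $\langle b,y\rangle<\beta<\langle b,x\rangle$ for all $y\in D$. The sets $D_n\cap\{y:\langle b,y\rangle\ge\beta\}$ have empty intersection, so one of them is empty by Lemma 2.3. For that index, $x\notin G_n$. Therefore $\bigcap G_n=D$.

Let $p$ be the fixed point of the contraction $P_Df$. Lemma 2.3 gives $P_{G_n}f(p)\to p$, and
$$\|a_{n+1}-p\|\le\tau\|a_n-p\|+\|P_{G_n}f(p)-p\|.$$
Thus $a_n\to p$. Since no further restart occurs, $\|p-u\|\le j-1$, so $p$ is interior to $U_j$. By (4.3), $p$ is a local minimizer of $\|\cdot-f(p)\|$ on the convex set $\Omega$. Hence $p=P_\Omega f(p)$. This point is unique because $P_\Omega f$ is a contraction. □

We now show that some information about the operators is indispensable. Consider the problems with

$$H_1=H_2=\ell_2,\quad C=\mathbb B(0,3),\quad Q=\mathbb B(0,2),\quad T=S=I,\quad A=0,\quad Bx=g(x)e_1. \tag{4.4}$$

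Let $\mathcal G$ be the class of nonnegative, $2$-Lipschitz, sequentially weakly continuous functions $g$ on $\ell_2$ that have a zero in $Q$. For $g\in\mathcal G$, the operator $B$ is Lipschitz and sequentially weakly continuous. It is quasimonotone, since $\langle Bx,y-x\rangle>0$ forces $\langle e_1,y-x\rangle>0$. As $Q$ lies in the interior of $C$,
$$\Omega=\{x\in Q:g(x)=0\}\neq\emptyset.$$
So these problems satisfy all the hypotheses of [15].

A *method* is a rule that determines an evaluation point $\xi_n\in\ell_2$ and an iterate $x_n\in\ell_2$ from a random seed and the values $g(\xi_1),\dots,g(\xi_{n-1})$. We require only that $\xi_n,x_n$ be random variables for each continuous $g$. Deterministic methods are included. Several evaluations per iteration are covered by repeating iterates.

**Theorem 4.6.** *For every method there is $g\in\mathcal G$ for which $\{x_n\}$ fails to converge weakly to a point of $\Omega$ almost surely. In particular, every deterministic method fails on some $g\in\mathcal G$.*

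*Proof.* Put $h_k(t)=\min\{1,|2^{k+1}t-2|\}$. This function is $2^{k+1}$-Lipschitz, vanishes at $2^{-k}$, and equals $1$ for $|t|\le2^{-k-1}$. For a finite or infinite strictly increasing list $N=(N_1,N_2,\dots)$ of integers greater than $1$, define
$$\varphi_N(x)=\sum_{k\ge1}8^{-k}b_k(x),\qquad b_k(x)=\begin{cases}h_k(\langle x,e_{N_k}\rangle)&\text{if $N$ has a $k$th entry},\\1&\text{otherwise}.\end{cases}$$
Two lists $N^+,N^-$ determine the function

$$g(x)=\min\big\{|\langle x,e_1\rangle-1|+\varphi_{N^+}(x),\ \ |\langle x,e_1\rangle+1|+\varphi_{N^-}(x)\big\}. \tag{4.5}$$

The series converge uniformly and $\sum 8^{-k}2^{k+1}<1$. Hence $g$ is nonnegative, $2$-Lipschitz and sequentially weakly continuous. Every zero of $g$ has first coordinate $\pm1$, and the list with that sign must be infinite. Conversely, if $N^\pm$ is infinite, then $\pm e_1+\sum_k2^{-k}e_{N_k^\pm}$ is a zero in $Q$.

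We construct the lists recursively. Start with two empty lists, their function $g_0$, and the sign $s_0=+$. At step $n$, run the method on $g_{n-1}$ to obtain $\xi_1,\dots,\xi_n$ and $x_n$. Let $\pi_n$ be the probability that $\langle x_n,e_1\rangle>0$, and put
$$s_n=\begin{cases}-&\text{if }\pi_n>2/3,\\+&\text{if }\pi_n<1/3,\\s_{n-1}&\text{otherwise}.\end{cases}$$
Append to $N^{s_n}$ a new entry $M$, say its $k$th. Since the coordinates of every vector in $\ell_2$ tend to zero, we can take $M$ so large that the event
$$\mathcal E_n=\{|\langle\xi_l,e_M\rangle|\le2^{-k-1}\text{ for all }l\le n\}$$
has probability at least $1-2^{-n}$. Let $g_n$ be the function of the new lists. On $\mathcal E_n$, the functions $g_n$ and $g_{n-1}$ agree at $\xi_1,\dots,\xi_n$. The two runs therefore have the same first $n$ evaluation points and values.

Let $g$ be the function of the final lists. At least one list is infinite, so $g\in\mathcal G$. Also $g_m\to g$ pointwise. On $\bigcap_{m\ge n}\mathcal E_m$, the runs on $g_{n-1},g_n,\dots$ share their first $n$ evaluation points and values, and hence so does the run on $g$. Writing $x_n(g)$ for the iterates of that run, we obtain

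$$\big|\pi_n-\mathbb P(\langle x_n(g),e_1\rangle>0)\big|\le2^{1-n}. \tag{4.6}$$

Suppose that $x_n(g)\rightharpoonup\bar x\in\Omega$ almost surely. Since $\langle\bar x,e_1\rangle=\pm1$, dominated convergence and (4.6) give
$$\pi_n\to\pi=\mathbb P(\langle\bar x,e_1\rangle=1).$$
A convergent sequence cannot be both above $2/3$ and below $1/3$ infinitely often. So $s_n$ is eventually constant.

If $s_n=+$ eventually, then $N^-$ is finite and every zero of $g$ has first coordinate $1$. Then $\pi=1$, which forces $s_n=-$ for large $n$. If $s_n=-$ eventually, then likewise $\pi=0$, which forces $s_n=+$ for large $n$. Both cases are contradictory. □

**Remark 4.7.**

1. With fixed parameters and a fixed rule for breaking ties, Algorithm 3.2 is a method in the above sense. So no single modulus serves all problems in cases 1 and 2 of Theorem 4.4. Nor can [15, Theorem 4.4] be repaired by substituting another iteration that uses only operator values.
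2. Separability cannot be dropped, even with a local Minty solution. Consider (4.4) in $\ell_2(\Gamma)$, with $\Gamma$ uncountable, and run a deterministic method on $g\equiv1$. Some coordinate $\alpha\in\Gamma$ vanishes at all evaluation points and iterates. The run is therefore the same for $g(x)=\min\{1,\max\{0,1-\langle x,e_\alpha\rangle\}\}$. For this function, $\frac32e_\alpha$ is a local Minty solution of both inequalities, but every solution has $\alpha$th coordinate at least $1$.

## 5. Examples

The following examples are analytic. We report no numerical experiments.

**Example 5.1.** Let $H_1=H_2=C=Q=\mathbb R$, $T=S=I$, $A=0$ and $Bx=\operatorname{dist}(x,[1,2])$. The hypotheses of [15] hold, and $\Omega=[1,2]$.

Run [15, Algorithm 3.2] with $f=0$, $\theta_n=0$ and $x_0=x_1=0$. In the notation of that paper, $v_n=w_n=x_n$ and $\psi_n=\mathbb R$. Since $B\ge0$ and the step sizes are positive, $t_n\le x_n$. By induction,
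$$x_{n+1}=\omega_nx_n+\eta_nt_n\le0.$$
So those iterates stay at distance at least $1$ from $\Omega$. Our algorithm, with $\sigma=\sigma_*$, converges to a point of $\Omega$ by case 4 of Theorem 4.4.

If instead $Bx=\operatorname{dist}(x,\{-1,1\})$ and $f(x)=-x/2$, then $\Omega=\{-1,1\}$ and no point satisfies $p\in P_\Omega(f(p))$. Thus convexity cannot simply be omitted from Theorem 4.5(iii).

**Example 5.2.** Let $Z$ be any nonempty weakly compact subset of $\{x\in\ell_2:\|x\|\le1,\ \langle x,e_1\rangle=0\}$. In (4.4), take
$$g(x)=\min_{z\in Z}|x-z|_w.$$
Then $\Omega=Z$, which may be neither convex nor norm compact. Each inequality has a Minty solution, namely $-3e_1$ for $(B,C)$ and $0$ for $(A,Q)$. However, for $q\in\Omega$ and $z=q-te_1$ with $0<t\le1$,
$$\langle Bz,z-q\rangle=-t\,g(z)\le-t^2<0.$$
So no point of $\Omega$ is even a local Minty solution for $(B,C)$.

On the other hand, $|Bx-By|_w\le|x-y|_w$. Hence both $\sigma(s)=s$ and $\sigma_*$ are weak moduli of $A$ and $B$, and Theorems 4.4 and 4.5 apply.

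**Example 5.3.** Let $H_1=H_0^1(0,1)$ with norm $\|x'\|_{L_2}$, and let $C$ be nonempty, closed and convex, for example an obstacle set. For any locally Lipschitz $b:\mathbb R\to\mathbb R$, define
$$\langle Bx,v\rangle=\int_0^1\big(x'v'+b(x)v\big)\,dt.$$
Since $\|x\|_\infty\le\|x\|$, the operator $B$ is Lipschitz on bounded sets. On each such set there is $\ell>0$ with
$$\langle Bz-Bq,z-q\rangle\ge\|z-q\|^2-\ell\|z-q\|_{L_2}^2.$$
The embedding of $H_1$ into $L_2$ is compact, and $\langle Bq,z-q\rangle\ge0$ for $q\in VI(B,C)$ and $z\in C$. So every point of $VI(B,C)$ is a Gårding solution.

Let $H_2=\mathbb R^m$, let $A$ be any locally Hölder operator, and let $Q,S,T$ satisfy Condition A. By Lemma 2.7(b) and Theorem 4.4, the algorithm with $\sigma=\sigma_*$ converges strongly whenever the split problem is solvable. No sign, growth or smallness condition on $b$ is required.

## 6. Conclusion

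Restricting Minty cuts to weak neighbourhoods gives a strongly convergent method for solvable problems (1.4) under Condition A, without a Minty solution. Continuous operators of type (M) are covered by any sufficiently large modulus. Local Minty solutions, Gårding solutions and finite-dimensional locally Hölder problems are covered by one explicit modulus. For the operators considered in [15], known moduli of weak continuity and a bound for $\|T\|$ also yield the minimum-norm solutions and, when $\Omega$ is convex, the viscosity solution. Theorem 4.6 shows that operator values alone do not suffice for that class. The price of this generality is a growing, generally nonconvex subproblem, and we have not obtained complexity bounds.
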